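\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\tip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\tg}{\tilde{\bm g}}

\title{A Short Convergence Proof for Error Feedback in\\ Vertical Federated Learning via Trajectory Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
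\maketitle

\begin{abstract}
Clients in vertical federated learning can save bandwidth by compressing the representations they send to the server. Valdeira, Xavier, Soares, and Chi showed that, with error feedback, a fixed level of compression preserves the $\mathcal O(1/T)$ rate on smooth nonconvex problems when batches are large enough. Their proof for this method, \texttt{EF-VFL}, follows the standard analysis of EF21: it couples two recursions and tunes two auxiliary parameters. We prove the same theorem, with the same assumptions, stepsizes, and constants, by treating a whole run of the method as one vector in an inner product space. The compression error then satisfies a single scalar inequality, and the theorem follows from the law of cosines. No Lyapunov function is built and no parameter is tuned. As by-products, we remove the explicit dependence on the number of clients and correct the stepsize condition for linear convergence under the Polyak-\L{}ojasiewicz inequality.
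\end{abstract}

\section{Introduction}

Federated learning (FL) lets several parties fit a common model while their data stays where it was collected. In \textit{vertical} FL (VFL), the parties observe different features of the same $N$ samples. Each of $K$ clients passes its features through a local model, and a server combines the outputs. Training amounts to solving
\begin{equation}\label{eq:problem}
\min_{\bm x\in\R^d}\; f(\bm x)\coloneqq\frac1N\sum_{n=1}^N
\phi_n\big(\bm x_0,\bm h_{1n}(\bm x_1),\dots,\bm h_{Kn}(\bm x_K)\big),
\end{equation}
where $\bm x=(\bm x_0,\dots,\bm x_K)$, the vector $\bm h_{kn}(\bm x_k)$ is client $k$'s \textit{representation} of sample $n$, and $\phi_n$ comprises the server model and the loss.

Sending exact representations in every round is expensive. The \texttt{EF-VFL} method of \citet{valdeira} sends compressed corrections to stored estimates of them instead. Its main guarantee (their Theorem~1) bounds the average squared gradient norm by $\mathcal O(1/T)$ plus a mini-batch noise term, for any contractive compressor.

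The proof of that guarantee has several moving parts. Young's inequality with a parameter $\epsilon$ gives a recursion for the compression error. A multiple $w$ of this recursion is added to a descent inequality. One then finds the interval of admissible $w$, determines the stepsizes for which it is nonempty, optimizes $\epsilon$, and selects $w$. Neither parameter appears in the final statement, so it is natural to ask:
\begin{center}
\emph{Can the \texttt{EF-VFL} bound be derived, with no loss in its constants,\\ without coupling recursions or tuning parameters?}
\end{center}

\subsection{Our contributions}
We show that it can.
\begin{itemize}[leftmargin=1.2em]
\item We give a complete proof of the main theorem of \citet{valdeira}, restated as Theorem~\ref{thm:main}. It consists of one short lemma and one application of the law of cosines (Appendices~\ref{app:prelim} to~\ref{app:main}), and it invokes no result from the error feedback literature.
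\item We show that the factor $K$ in the constants can be replaced by $4K^2/(K+1)^2<4$, and by $1$ when labels are private.
\item We obtain linear convergence under the Polyak-\L{}ojasiewicz (PL) inequality by changing the weights in the inner product. Our stepsize condition differs from that in Theorem~2 of \citet{valdeira}, which we show by example to be insufficient.
\end{itemize}
The first item does not depend on the other two.

\subsection{Related work}

\paragraph{Error feedback.}
Error feedback entered distributed training with \citet{seide}. \texttt{EF-VFL} uses the EF21 mechanism of \citet{ef21}, and their analysis, as adapted by \citet{valdeira}, is the closest earlier work and the simplest earlier route to Theorem~\ref{thm:main} that we know. It rests on the descent lemma of \citet{page}, Young's inequality, a lemma optimizing the Young parameter, and a stepsize lemma. Later treatments keep this design \citep{bells,reloaded}. The tight analyses of \citet{tight25,tight26} optimize over Lyapunov functions and concern gradient compression for strongly convex objectives. Bounding accumulated errors by accumulated gradients is an idea we owe to work on classical error feedback, in particular \citet{stich}.

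\paragraph{Norms of trajectories.}
Estimating a whole signal in terms of its own norm is the small-gain method of control theory \citep{zames}. In optimization, it was used by \citet{nedic}, with exponentially weighted norms, for decentralized methods, and by \citet{han} for gradient methods with dynamic inexact oracles. We borrow this viewpoint. What we add is that, in the mean-square trajectory norm, it reproduces the nonconvex stochastic bound exactly.

\paragraph{Vertical FL.}
\citet{castiglia} analyzed VFL with directly compressed representations. Their bound vanishes only if the compression error does. In pipeline-parallel training, \citet{wang} proved convergence for a method that compresses changes in activations.

\section{Preliminaries}

All norms $\norm{\cdot}$ are Euclidean (Frobenius, for matrices and tensors). The setting and the assumptions are those of \citet{valdeira}.

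\begin{definition}[Contractive compressor]
A possibly random map $\cC$ is contractive with parameter $\alpha\in(0,1]$ if every input $\bm v$ satisfies
\begin{equation}\label{eq:contractive}
\E\norm{\cC(\bm v)-\bm v}^2\le(1-\alpha)\norm{\bm v}^2 .
\end{equation}
Each call to $\cC$ uses fresh randomness. We write $q\coloneqq\sqrt{1-\alpha}\in[0,1)$.
\end{definition}

\subsection{Error feedback}
To follow a sequence $\{\bm v^t\}$, the EF21 mechanism stores an estimate $\bm s^t$ and corrects it by a compressed residual:
\[
\bm s^0=\cC(\bm v^0),\qquad \bm s^{t+1}=\bm s^t+\cC(\bm v^{t+1}-\bm s^t).
\]
We need only one property of this rule: the new error $\bm s^{t+1}-\bm v^{t+1}$ equals the error that $\cC$ makes on the input $\bm v^{t+1}-\bm s^t$.

\subsection{Problem setup}
Put $\bm h_{0n}(\bm x_0)=\bm x_0$. For $k=0,\dots,K$, let $\bm H_k(\bm x_k)$ be the matrix with rows $\bm h_{k1}(\bm x_k),\dots,\bm h_{kN}(\bm x_k)$, and let $\bm H(\bm x)=[\bm H_0(\bm x_0),\dots,\bm H_K(\bm x_K)]$. Then $f(\bm x)=\Phi(\bm H(\bm x))$, where $\Phi$ applies $\phi_n$ to row $n$ and averages. We suppose that $f^\star\coloneqq\inf f>-\infty$.

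\begin{assumption}[Smoothness]\label{as:smooth}
The gradients $\nabla f$ and $\nabla\Phi$ are both $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded derivative]\label{as:deriv}
Each $\bm H_k$ is differentiable, with $\norm{\nabla\bm H_k}\le H$ everywhere.
\end{assumption}

\section{The \texttt{EF-VFL} method}

Write $\nabla_k$ for the gradient in block $k$ and $\top$ for the adjoint. By the chain rule,
\begin{equation}\label{eq:chain}
\nabla_kf(\bm x^t)=\nabla\bm H_k(\bm x_k^t)^\top\,\nabla_k\Phi(\bm H(\bm x^t)).
\end{equation}
In \texttt{EF-VFL}, all machines share an estimate $\bm G^t=[\bm G_0^t,\dots,\bm G_K^t]$ of $\bm H(\bm x^t)$. Machine $k$ also knows its own block exactly, so it approximates \eqref{eq:chain} by
\begin{equation}\label{eq:surrogate}
\bm g_k^t\coloneqq\nabla\bm H_k(\bm x_k^t)^\top\,\nabla_k\Phi(\bm Z^{t,k}),
\qquad
\bm Z^{t,k}\coloneqq[\dots,\bm G_{k-1}^t,\bm H_k(\bm x_k^t),\bm G_{k+1}^t,\dots].
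\end{equation}
Let $\tg^t$ be an estimate of $\bm g^t=(\bm g_0^t,\dots,\bm g_K^t)$ computed from a mini-batch of size $B$. From a fixed $\bm x^0$ and $\bm G_k^0=\cC(\bm H_k(\bm x_k^0))$, the method iterates
\begin{equation}\label{eq:method}
\bm x^{t+1}=\bm x^t-\eta\tg^t,
\qquad
\bm G_k^{t+1}=\bm G_k^t+\cC\big(\bm H_k(\bm x_k^{t+1})-\bm G_k^t\big),
\quad k=0,\dots,K,
\end{equation}
with a stepsize $\eta>0$.

\subsection{Private labels}\label{sec:private}
When only the server knows the labels, it alone differentiates $\Phi$. In this variant, block $0$ is not compressed, so $\bm G_0^t=\bm H_0(\bm x_0^t)$, and every $\bm Z^{t,k}$ in \eqref{eq:surrogate} is replaced by $\bm G^t$.

\section{Convergence guarantees}

Let $\mathcal F_t$ be the sigma-algebra generated by $\bm G^0,\bm x^1,\bm G^1,\dots,\bm x^t,\bm G^t$. The mini-batches enter only through the next two assumptions.

\begin{assumption}[Unbiased]\label{as:unbiased}
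For every $t$, $\E[\tg^t\mid\mathcal F_t]=\bm g^t$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For every $t$, $\E[\norm{\tg^t-\bm g^t}^2\mid\mathcal F_t]\le\sigma^2/B$.
\end{assumption}

Fix $T\ge1$. A symbol without its time index denotes a \textit{trajectory}, such as $\bm g=(\bm g^0,\dots,\bm g^{T-1})$. On square-integrable trajectories we use the inner product and norm
\begin{equation}\label{eq:inner}
\tip{\bm a}{\bm b}\coloneqq\sum_{t=0}^{T-1}\E\langle\bm a^t,\bm b^t\rangle,
\qquad
\tn{\bm a}^2\coloneqq\tip{\bm a}{\bm a}.
\end{equation}
We write $\bm u^t\coloneqq\nabla f(\bm x^t)$ for the true gradient, $\bm e^t\coloneqq\bm G^t-\bm H(\bm x^t)$ for the compression error, and $D^{(t)}\coloneqq\norm{\bm e^t}^2$. Since $\alpha=(1-q)(1+q)$, the constants of \citet{valdeira} read
\begin{equation}\label{eq:rho}
\rho_{\alpha1}\coloneqq KH^4\Big(\frac{1+\sqrt{1-\alpha}}{\alpha}-1\Big)^2=KH^4\Big(\frac q{1-q}\Big)^2,
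\qquad
\rho_{\alpha2}\coloneqq\frac{KH^2L^2}{1-q}.
\end{equation}

Our only lemma says that the surrogate gradients stay close to the true ones unless the iterates move a lot. It involves neither the noise assumptions nor any restriction on $\eta$.

\begin{lemma}[Trajectory offset bound]\label{lem:offset}
Let $\cC$ satisfy \eqref{eq:contractive}, and let Assumptions~\ref{as:smooth} and~\ref{as:deriv} hold. Every square-integrable run of \eqref{eq:method} satisfies
\[
\tn{\bm g-\bm u}^2\le\rho_{\alpha2}\,\E D^{(0)}+\rho_{\alpha1}\eta^2L^2\,\tn{\tg}^2 .
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lemma}.
\end{proof}

\subsection{Nonconvex setting}

\begin{theorem}[{\citealp[Theorem~1]{valdeira}}]\label{thm:main}
Run \eqref{eq:method} with a compressor satisfying \eqref{eq:contractive}, under Assumptions~\ref{as:smooth} to~\ref{as:var}, and put $\Delta\coloneqq f(\bm x^0)-f^\star$. Suppose that $0<\eta\le1/(\sqrt{\rho_{\alpha1}}L+L)$ or, more generally, that
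$\theta\coloneqq\eta L+\rho_{\alpha1}\eta^2L^2\le1$. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\bm x^t)}^2
\le\frac{2\Delta}{\eta T}+(1+\eta L\rho_{\alpha1})\frac{\eta L\sigma^2}{B}+\rho_{\alpha2}\frac{\E D^{(0)}}{T}.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

The proof starts from the law of cosines,
\begin{equation}\label{eq:cosines}
\tn{\bm u}^2=2\tip{\bm u}{\bm g}+\tn{\bm g-\bm u}^2-\tn{\bm g}^2 .
\end{equation}
Apart from initial terms, smoothness bounds the first summand by $\eta L\tn{\tg}^2$, and Lemma~\ref{lem:offset} bounds the second by $\rho_{\alpha1}\eta^2L^2\tn{\tg}^2$. Their total is $\theta\tn{\tg}^2$. If $\theta\le1$, the third summand cancels all of it except $\theta$ times the noise. This explains why the same number $\theta$ governs the stepsize and multiplies $\sigma^2/B$ in \eqref{eq:main}.

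\begin{table}[t]
\centering
\caption{Steps in the earlier proof of Theorem~\ref{thm:main}, and what replaces them.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Task & \citet{valdeira}, following EF21 & This paper\\
\midrule
Control the error & recursion with a parameter $\epsilon$ & one scalar inequality, \eqref{eq:scalar}\\
Find $\rho_{\alpha1}$ & minimize over $\epsilon$ (Lemma~3 of EF21) & read off \eqref{eq:scalar}\\
Combine with descent & weight $w$, two sign conditions & substitute into \eqref{eq:cosines}\\
Find the stepsizes & make the interval for $w$ nonempty & compare $\theta$ with $1$\\
Account for noise & carry it through both recursions & once, in the last step\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the two arguments. Both use the quadratic upper bound, polarization, and the pointwise estimate \eqref{eq:pointwise}, which is Lemma~1 of \citet{valdeira} and which we reprove. Our one use of convexity is equivalent to Young's inequality at the optimal $\epsilon$, but its weights come from the triangle inequality rather than from an optimization. It serves only to handle the initial error. Even if the best $\epsilon$ and $w$ are supplied in advance, the earlier proof must check that two recursions fit together at each step. Here the error bound and the descent bound are completed separately and then added.

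The factor $K$ in \eqref{eq:rho} comes only from \eqref{eq:pointwise}, and it can be avoided.

\begin{proposition}[Number of clients]\label{prop:clients}
Lemma~\ref{lem:offset} and Theorem~\ref{thm:main} remain true with $K$ in \eqref{eq:rho} replaced by $4K^2/(K+1)^2\le\min\{K,4\}$. For the private-label variant of Section~\ref{sec:private}, they hold with $K$ replaced by $1$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:clients}.
\end{proof}

For private labels, the earlier factor was $K+1$. The constants $L$ and $H$ may, of course, still depend on $K$.

\subsection{Under the PL inequality}

Discounting the past in \eqref{eq:inner} turns the same argument into a proof of linear convergence.

\begin{assumption}[PL inequality]\label{as:pl}
For some $\mu>0$ and all $\bm x$, $\norm{\nabla f(\bm x)}^2\ge2\mu(f(\bm x)-f^\star)$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Run \eqref{eq:method} with a compressor satisfying \eqref{eq:contractive}, under Assumptions~\ref{as:smooth} to~\ref{as:pl}, and with $0<\eta<\alpha/\mu$. Put $\lambda\coloneqq1-\eta\mu$ and $\beta\coloneqq(\alpha-\eta\mu)/\lambda\in(0,1]$, and define $\rho_{\beta1},\rho_{\beta2}$ by \eqref{eq:rho} with $\beta$ in place of $\alpha$. If $\theta_\beta\coloneqq\eta L+\rho_{\beta1}\eta^2L^2\le1$, then
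\[
V_T\le\lambda^TV_0+\frac{\theta_\beta\,\sigma^2}{2B\mu},
\qquad\text{where}\quad
V_t\coloneqq\E f(\bm x^t)-f^\star+\frac{\eta\rho_{\beta2}}{2\lambda}\,\E D^{(t)}.
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:pl}.
\end{proof}

The stepsize conditions hold for all small enough $\eta$. Since $\theta_\beta\le1$, the bound implies the conclusion of Theorem~2 of \citet{valdeira}. That theorem is stated under the condition $\eta^2L^2(1-\mu/L)+\eta\mu\le\alpha^2$, which does not involve $H$. Appendix~\ref{app:example} gives an instance that meets this condition and diverges.

\section{Conclusions}
The main guarantee for \texttt{EF-VFL} follows from the triangle inequality and the law of cosines, once both are applied to entire trajectories. This removes the coupled recursions and the tuning from the analysis at no cost in the constants, and a weighted inner product covers the PL case. We have not treated multiple local updates per round, which would be a natural next test for the approach.

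\appendix

\section{Preliminaries}\label{app:prelim}

Assumption~\ref{as:smooth} gives the usual quadratic upper bound,
\begin{equation}\label{eq:quadratic}
f(\bm y)\le f(\bm x)+\langle\nabla f(\bm x),\bm y-\bm x\rangle+\tfrac L2\norm{\bm y-\bm x}^2 .
\end{equation}
By Assumption~\ref{as:deriv}, each $\nabla\bm H_k$ has operator norm at most $H$. Hence each $\bm H_k$ is $H$-Lipschitz, and so is $\bm H$.

Under \eqref{eq:contractive} and Assumptions~\ref{as:smooth} to~\ref{as:var}, every run is square-integrable. Indeed, $\bm x^0$ and $\bm e^0$ are. If $\bm x^t$ and $\bm e^t$ are, then so are $\bm u^t$ and $\bm g^t$, which grow at most linearly in them. The same follows for $\tg^t$ and $\bm x^{t+1}$ by Assumption~\ref{as:var}, and for $\bm e^{t+1}$ by \eqref{eq:contractive}.

\section{Supporting Lemma}\label{app:lemma}

\subsection{Proof of Lemma~\ref{lem:offset}}

Let $\bm\delta^t\coloneqq\bm H(\bm x^{t+1})-\bm H(\bm x^t)$, so that $\tn{\bm\delta}\le\eta H\tn{\tg}$, and put $R\coloneqq\frac q{1-q}\,\eta H\tn{\tg}$. Block by block, $\bm e^{t+1}$ is the error of $\cC$ on the input $\bm\delta^t-\bm e^t$, so
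\begin{equation}\label{eq:step}
\E\norm{\bm e^{t+1}}^2\le q^2\,\E\norm{\bm\delta^t-\bm e^t}^2 .
\end{equation}
Sum over $t<T$, then use the triangle inequality and the convexity of the square:
\begin{equation}\label{eq:scalar}
\tn{\bm e}^2-\E D^{(0)}
\le q^2\tn{\bm\delta-\bm e}^2
\le\big(q\tn{\bm e}+(1-q)R\big)^2
\le q\tn{\bm e}^2+(1-q)R^2 .
\end{equation}
Thus $\tn{\bm e}^2\le\E D^{(0)}/(1-q)+R^2$. Next, $\bm Z^{t,k}-\bm H(\bm x^t)$ is $\bm e^t$ with block $k$ set to zero. Subtracting \eqref{eq:chain} from \eqref{eq:surrogate} therefore gives
\begin{equation}\label{eq:pointwise}
\norm{\bm g^t-\bm u^t}^2\le H^2L^2\sum_{k=0}^K\big(\norm{\bm e^t}^2-\norm{\bm e_k^t}^2\big)=KH^2L^2\norm{\bm e^t}^2 .
\end{equation}
Hence $\tn{\bm g-\bm u}^2\le KH^2L^2\big(\E D^{(0)}/(1-q)+R^2\big)$, which is the claim by \eqref{eq:rho}. \qed

\section{Main Theorem}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

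If $\eta L+\sqrt{\rho_{\alpha1}}\,\eta L\le1$, squaring the second summand cannot increase it, so $\theta\le1$.

Since $\bm u^t$ is $\mathcal F_t$-measurable, \eqref{eq:quadratic} and Assumption~\ref{as:unbiased} give
\begin{equation}\label{eq:descent}
2\,\E\langle\bm u^t,\bm g^t\rangle\le\tfrac2\eta\,\E\big[f(\bm x^t)-f(\bm x^{t+1})\big]+\eta L\,\E\norm{\tg^t}^2 .
\end{equation}
Summing over $t<T$ yields $2\tip{\bm u}{\bm g}\le2\Delta/\eta+\eta L\tn{\tg}^2$. Insert this and Lemma~\ref{lem:offset} into \eqref{eq:cosines}, and use $\theta\le1$:
\[
\tn{\bm u}^2
\le\frac{2\Delta}\eta+\rho_{\alpha2}\E D^{(0)}+\theta\tn{\tg}^2-\tn{\bm g}^2
\le\frac{2\Delta}\eta+\rho_{\alpha2}\E D^{(0)}+\theta\big(\tn{\tg}^2-\tn{\bm g}^2\big).
\]
By Assumption~\ref{as:unbiased}, $\tg-\bm g$ is orthogonal to $\bm g$. The last bracket thus equals $\tn{\tg-\bm g}^2$, which is at most $T\sigma^2/B$ by Assumption~\ref{as:var}. Dividing by $T$ gives \eqref{eq:main}. \qed

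\section{Further Results}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:clients}}\label{app:clients}

It suffices to improve \eqref{eq:pointwise}. Let $s\coloneqq(K-1)/(K+1)$ and $\bm M\coloneqq\bm H(\bm x^t)+s\bm e^t$. Block $j$ of $\bm Z^{t,k}-\bm M$ is $(1-s)\bm e_j^t$ for $j\ne k$ and $-s\bm e_k^t$ for $j=k$. Therefore
\[
\sum_{k=0}^K\norm{\bm Z^{t,k}-\bm M}^2=\big(K(1-s)^2+s^2\big)\norm{\bm e^t}^2=\norm{\bm e^t}^2 .
\]
The triangle inequality, applied through $\nabla\Phi(\bm M)$, now gives
\begin{align*}
\norm{\bm g^t-\bm u^t}
&\le H\Big(\sum_{k=0}^K\norm{\nabla_k\Phi(\bm Z^{t,k})-\nabla_k\Phi(\bm M)}^2\Big)^{1/2}
+H\norm{\nabla\Phi(\bm M)-\nabla\Phi(\bm H(\bm x^t))}\\
&\le(1+s)HL\norm{\bm e^t}=\frac{2K}{K+1}\,HL\norm{\bm e^t}.
\end{align*}
This is a nonlinear counterpart of the bound $2(1-1/n)$ of \citet{bhatia} for deleting the diagonal of an $n\times n$ matrix, with $n=K+1$.

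With private labels, \eqref{eq:step} still holds because $\bm e_0^{t+1}=\bm 0$. All blocks are now evaluated at the same point, so $\norm{\bm g^t-\bm u^t}\le H\norm{\nabla\Phi(\bm G^t)-\nabla\Phi(\bm H(\bm x^t))}\le HL\norm{\bm e^t}$. \qed

\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

In this proof, term $t$ of \eqref{eq:inner} carries the weight $\lambda^{T-1-t}$. Multiply \eqref{eq:step} by $\lambda^{T-2-t}$ and sum over $t<T$. As $q^2/\lambda=1-\beta$, we get
\[
\tn{\bm e}^2-A\le(1-\beta)\tn{\bm\delta-\bm e}^2,
\qquad
A\coloneqq\big(\lambda^T\E D^{(0)}-\E D^{(T)}\big)/\lambda .
\]
This is the first inequality of \eqref{eq:scalar}, with $\beta$ in place of $\alpha$ and $A$ in place of $\E D^{(0)}$. The rest of that proof does not use the sign of $A$, so
\[
\tn{\bm g-\bm u}^2\le\rho_{\beta2}A+\rho_{\beta1}\eta^2L^2\tn{\tg}^2 .
\]
Let $\Delta_t\coloneqq\E f(\bm x^t)-f^\star$. Assumption~\ref{as:pl} gives $\Delta_t\le\lambda\Delta_t+\frac\eta2\E\norm{\bm u^t}^2$, so the weighted sum of \eqref{eq:descent} telescopes to
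\[
2\tip{\bm u}{\bm g}\le\tfrac2\eta\big(\lambda^T\Delta_0-\Delta_T\big)+\tn{\bm u}^2+\eta L\tn{\tg}^2 .
\]
Insert both bounds into \eqref{eq:cosines} and cancel $\tn{\bm u}^2$. Using $\theta_\beta\le1$ and orthogonality as before,
\[
0\le\tfrac2\eta\big(\lambda^TV_0-V_T\big)+\theta_\beta\tn{\tg-\bm g}^2 .
\]
The weights sum to at most $1/(\eta\mu)$, so $\tn{\tg-\bm g}^2\le\sigma^2/(B\eta\mu)$, and the claim follows. \qed

\subsection{Divergence under the earlier PL stepsize condition}\label{app:example}

Take $N=1$, $K=2$, $\bm x_0\in\R^2$, and $x_1,x_2\in\R$, with full batches, so that $\sigma=0$. Let $\bm H_k(x_k)=(4x_k,0)$ for $k=1,2$, let $\cC(a,b)=(a,b+a/2)$, and let
\[
\Phi\big(\bm z,(a_1,b_1),(a_2,b_2)\big)=\tfrac12\norm{\bm z}^2+\tfrac1{32}(a_1^2+a_2^2)-a_1b_2-a_2b_1 .
\]
Then $f(\bm x)=\frac12\norm{\bm x}^2$, and all the assumptions hold with $\mu=1$, $L=2$, $H=4$, and $\alpha=3/4$. The stepsize $\eta=1/4$ satisfies $\eta^2L^2(1-\mu/L)+\eta\mu=3/8\le\alpha^2$.

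Start from $\bm x_0^0=\bm 0$ and $x_1^0=x_2^0=1$. Block $0$ stays at zero and, by symmetry, $x_1^t=x_2^t\eqqcolon y_t$. With $y_{-1}\coloneqq0$, induction gives $\bm G_k^t=(4y_t,\,2(y_t-y_{t-1}))$ for $k=1,2$. Hence $g_k^t=y_t-8(y_t-y_{t-1})$ and
\[
y_{t+1}=\tfrac{11}4y_t-2y_{t-1}.
\]
This recurrence doubles $y_t^2-y_{t+1}y_{t-1}$ at each step, so that quantity equals $2^t$. Thus $\{y_t\}$ and $\{f(\bm x^t)\}$ are unbounded, and $f(\bm x^t)-f^\star+cD^{(t)}$ does not tend to zero for any $c\ge0$.

\end{document}
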